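\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\ee}{\mathrm e}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\var}{\operatorname{var}}

\title{\Large\bf Minimax Rates for Popularity Regression When the Latent Distribution and Dimension Are Unrestricted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The popularity regression-based latent space model explains the popularity of nodes in a directed network by their features. Consider $N$ nodes with degrees of order $N^\delta$. For $\delta<1/2$ and a fixed smooth distribution of one-dimensional positions, the coefficients are known to be estimable with error $N^{-(1+\delta)/2}$. We determine how much of this accuracy survives when the positions, still independent of the features, may have any distribution in any dimension, subject only to a condition that fixes the density level. For categorical features whose categories differ in popularity, and $0<\delta\le1$, the minimax error has exact order $N^{-\delta}\log N$. This is worse than $N^{-1/2}$ whenever $\delta\le1/2$, and at $\delta=0$ no polynomial rate is possible. For features with finite variance and a density locally bounded away from zero, and a nonzero coefficient vector, the minimax error remains $N^{-(1+\delta)/2}$. The categorical lower bound uses latent distributions that change with $N$, in dimension $O(N^\delta/\log N)$ when $\delta>0$. The matching estimator combines dimension-free link prediction with an osculating conic, and does not run in polynomial time.
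\end{abstract}

\section{INTRODUCTION}

Links in a social network are rarely independent. People tend to follow their followers and to share acquaintances with their friends. The latent space model of \citet{hoff} accounts for both patterns by letting link probabilities fall with the distance between unobserved positions. \citet{chang} add a popularity parameter, which is the range over which a node attracts followers. \citet{source} regress its logarithm on nodal features, and call the result the popularity regression-based latent space model (PoRe-LSM). For $N$ nodes with degrees of order $N^\delta$, $0\le\delta<1/2$, their first-order estimators of the coefficient vector $\beta$ have error $N^{-1/2}$. Their estimators based on reciprocity and transitivity have error $N^{-(1+\delta)/2}$. They argue informally that this is optimal, since there are about $N^{1+\delta}$ edges.

Related theory mostly takes the form of the latent structure as known. \citet{ma} and \citet{li} study likelihood methods for low-rank inner-product models. For additive node effects, \citet{feng} obtain minimax rates for a reciprocity parameter, and \citet{gaoli} prove efficiency of the integrated likelihood when the effects are Gaussian. Other work shows that latent structure can be hard to see. \citet{castillo} prove that uniform rates in stochastic block models can be much slower than pointwise ones. For dense graphs on uniform spherical points with a smooth kernel, \citet{mao} show that positions cease to be recoverable at dimension $N^{1/2}$, and that geometry ceases to be detectable at dimension $N^{3/4}$. These thresholds do not tell us how well a regression coefficient can be estimated.

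Our starting point is Theorem 5 of \citet{source}, by which their rates hold for every fixed smooth latent density on the line. They also state that their results extend to higher dimensions. Since an analyst knows neither the distribution nor the dimension, it matters how far this robustness goes. We therefore study the minimax error over all latent distributions, in all dimensions, that have density level $\delta$ in the sense of Condition (C2) below.

The answer depends on the features. Suppose that they are categorical and that the categories differ in popularity. For $0<\delta\le1$, we prove that the minimax error has exact order $N^{-\delta}\log N$. Accuracy is thus governed by the degree, and not by the number of edges. At $\delta=0$, we prove that no polynomial rate is possible. In particular, throughout the range $\delta<1/2$ studied by \citet{source}, no estimator is even uniformly $N^{1/2}$-consistent. Suppose instead that the features have finite variance and a density locally bounded away from zero, and that $\beta\ne0$. Then a new estimator attains the optimal error $N^{-(1+\delta)/2}$ over the same class, for all $0\le\delta\le1$. We know of no earlier minimax rates for this problem. Our least favorable distributions for categorical features have growing dimension, so they do not contradict any theorem of \citet{source}.

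The proofs draw on several existing ideas. The lower bound is a network version of moment matching \citep{lepski}. It uses an independence property of connected subgraph densities in the spirit of \citet{erdos}, an orthogonal expansion of the likelihood ratio as in \citet{hopkins}, and a truncated second moment as in \citet{neeman}. Our main step shows that hidden groups of logarithmic size can offset a change in $\beta$, up to an arbitrarily small polynomial error in total variation. The categorical upper bound uses sign sketches \citep{charikar,alon} in a multiscale version of the estimator of \citet{yatracos}. It then applies higher-order orthogonality \citep{mackey,bonhomme}. The estimator for continuous features rests on an identity familiar from duration models with repeated spells \citep{honore}.

Section 2 sets up the problem and explains why the type of feature matters. Section 3 gives the lower bound, and Section 4 constructs the estimators. Section 5 lists open questions. All proofs are in the appendices.

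\section{METHODOLOGY}

\subsection{Model and Notation}

Let $a_{ij}=1$ if node $i$ follows node $j\neq i$, and let $a_{ij}=0$ otherwise. We observe $A=(a_{ij})$ and the features $\X=(X_1,\dots,X_N)$, with $X_i\in\R^p$. In PoRe-LSM, node $j$ has position $Z_j\in\R^d$ and popularity $\gamma_j=\exp(\alpha_N+X_j^\top\beta)$. It is followed by $i$ with probability $\exp\{-\|Z_i-Z_j\|^2/(2\gamma_j^2)\}$. As the latent distribution is unknown, we absorb $\alpha_N$ into the scale of the positions. The model becomes
\begin{equation}\label{model}
P(a_{ij}=1\mid \X,Z_1,\dots,Z_N)=\exp\{-w_\beta(X_j)T_{ij}\},
\end{equation}
where $w_\beta(x)=\exp(-2x^\top\beta)$ and $T_{ij}=\|Z_i-Z_j\|^2/2$. Fix $\delta\in[0,1]$ and $C_0\ge3$, and put $\rho=N^{\delta-1}$. We work under two conditions.
\begin{itemize}
\item[(C1)] (Sampling) The $X_i$ are i.i.d.\ from a fixed distribution. The $Z_i$ are i.i.d.\ from a distribution $F$ and independent of $\X$. Given features and positions, the $a_{ij}$ are independent and satisfy \eqref{model}.
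\item[(C2)] (Density Level) $P(1/2\le T_{12}\le2)\ge\rho/C_0$, and $P(T_{12}\le t)\le C_0\rho\,t^{C_0}$ for all $t\ge1$.
\end{itemize}
The first part of (C2) supplies pairs whose links are neither certain nor negligible. The second part bounds the density of the network. Let $\mathcal F_N$ be the class of all $F$, on any $\R^d$, that satisfy (C2). Write $P_{\beta,F}$ for the law of $(A,\X)$.

For large $C_0$ and $N$, this class contains the setting of \citet{source}. Indeed, suppose that the positions before rescaling have a fixed bounded density on $\R^d$, and that $\exp(d\alpha_N)\asymp\rho\to0$. The difference of two such positions has a bounded continuous density that is positive at zero, and (C2) follows.

The parameter set $\mathcal B\subset\R^p$ is a known closed ball of positive radius. We consider two kinds of features.
\begin{itemize}
\item[(C3)] (Categorical Features) The support of $X_i$ is a finite set $\{x_1,\dots,x_K\}$ that affinely spans $\R^p$. For each $\beta\in\mathcal B$, the numbers $x_1^\top\beta,\dots,x_K^\top\beta$ are distinct.
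\item[(C4)] (Continuous Features) $X_i$ has a density that is bounded away from zero on each compact set, $E\|X_i\|^2<\infty$, and $0\notin\mathcal B$.
\end{itemize}
All stochastic orders are uniform over $(\beta,F)\in\mathcal B\times\mathcal F_N$. Positive constants $c,C$ may change from line to line, but never depend on $N$, $d$ or $F$. The \emph{minimax error has order} $\epsilon_N$ if some estimator has error $O_p(\epsilon_N)$ and none has error $o_p(\epsilon_N)$.

\subsection{Reciprocity under an Arbitrary Latent Distribution}

Let $L(s)=E\exp(-sT_{12})$. By (C2), both $L(s)$ and $-L'(s)$ are of order $\rho$ on compact subsets of $(0,\infty)$. Model \eqref{model} gives the exact identities
\begin{equation}\label{dyad}
E(a_{ij}\mid\X)=L\{w_\beta(X_j)\},\qquad E(a_{ij}a_{ji}\mid\X)=L\{w_\beta(X_i)+w_\beta(X_j)\}.
\end{equation}
For a sparse network with a fixed smooth latent density on $\R^d$, $L(s)$ is asymptotically proportional to $s^{-d/2}$. The first-order and reciprocity losses of \citet{source} use this shape with $d=1$. Over $\mathcal F_N$, the shape is unknown.

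What remains of \eqref{dyad} is that equal arguments give equal probabilities. With continuous features, many different pairs share the same value of $w_\beta(X_i)+w_\beta(X_j)$, and these coincidences determine $\beta$. With categorical features there are usually no coincidences. Call $\beta$ \emph{non-resonant} if the numbers
\begin{equation}\label{sidon}
w_\beta(x_l)\quad(1\le l\le K),\qquad w_\beta(x_l)+w_\beta(x_{l'})\quad(1\le l\le l'\le K)
\end{equation}
are all distinct. The functions $\beta\mapsto w_\beta(x_l)$ are analytic and linearly independent, so Lebesgue-almost every $\beta$ is non-resonant. For $X_i\in\{0,1\}$, the only exceptions are $0$ and $\pm(\log2)/2$.

\section{A LOWER BOUND}

At a non-resonant point, the distribution of a pair of nodes can be kept fixed while $\beta$ moves. Triangles and larger structures might still reveal the change. The next theorem limits what all of them together can achieve.

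\begin{theorem}[Indistinguishable Coefficients]\label{lower}
Assume (C1), let $X_i$ have finite support, and let $\beta_0$ be non-resonant.

(1) Let $0<\delta\le1$. There are $c,C>0$ such that, for all large $N$, the following holds in some dimension $d\le CN^\delta/\log N$. To each $\beta$ with $\|\beta-\beta_0\|\le cN^{-\delta}\log N$ one can assign $F_\beta\in\mathcal F_N$ on $\R^d$ so that
\[
\mathrm{TV}\big(P_{\beta,F_\beta},P_{\beta_0,F_{\beta_0}}\big)\le C/N.
\]

(2) Let $\delta=0$. For each fixed $\epsilon\in(0,1)$, the same conclusion holds for $\|\beta-\beta_0\|\le N^{-\epsilon}$, with $d\le N^\epsilon$.
\end{theorem}

Appendix S1 proves Theorem \ref{lower}. Because a whole ball of coefficients is indistinguishable, the bound applies to every coordinate of $\beta$. For instance, consider a confidence interval for one coordinate with asymptotic coverage $95\%$ uniformly over the model. In case (1), it has length at least $cN^{-\delta}\log N$ with probability at least $0.9-o(1)$ under $P_{\beta_0,F_{\beta_0}}$. This remains so if the dimension is disclosed.

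The construction has three layers. First, the nodes are scattered over about $N^{1-\delta}$ distant clusters. Second, each cluster is divided into groups, which occupy unit spheres in mutually orthogonal subspaces. In case (1), a group holds on average a small multiple of $\log N$ nodes. Hence a fraction of order $N^{-\delta}\log N$ of the pairs in a cluster share a group, and all its other pairs have $T_{ij}=1$. Third, the groups come in finitely many types with different inner geometry. Moving mass between the types offsets a change in $\beta$ exactly, on every set of $k$ nodes in a cluster. We take $k$ of order $1/\delta$, so that pooling the evidence from all clusters does not help.

\medskip\noindent{\bf Remark 1.} The $F_\beta$ that we construct are finitely supported. The proof shows that they can be replaced by finite Gaussian mixtures. Thus smoothness of the latent density, without bounds uniform in $N$, does not remove the obstruction.

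\section{PARAMETER ESTIMATION}

We first attain the bound of Theorem \ref{lower}(1) under (C3), in two steps. We then turn to continuous features.

\subsection{Link Prediction in Arbitrary Dimension}

Put $P_{ij}=\exp\{-w_\beta(x_1)T_{ij}\}$. Since the Gaussian kernel is positive semidefinite, $(P_{ij})$ is a correlation matrix in every dimension. We use no other geometric information.

Fix $n\ge3$. For each $\eta\in\{1,1/2,1/4,\dots\}$ with $\eta\ge1/n$, let $k_\eta=\lceil15\eta^{-2}\log n\rceil$. Let $\mathcal N_\eta$ consist of the matrices with entries $\sin\{\pi s_i^\top s_j/(2k_\eta)\}$, where $s_1,\dots,s_n\in\{-1,1\}^{k_\eta}$. Write $e$ for an unordered pair of distinct nodes. Let $\mathcal S_\eta$ consist of the nonempty sets $\{e:R_e-R'_e>3\eta\}$ with $R,R'\in\mathcal N_\eta$. For an array $y=(y_e)$, define the seminorm
\[
\|y\|_*=\max_\eta\max_{S\in\mathcal S_\eta}\frac{\eta}{|S|^{1/2}}\Big|\sum_{e\in S}y_e\Big|.
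\]
Let $\widehat R(y)$ be a measurable minimizer of $\|y-R\|_*$ over $n\times n$ correlation matrices $R$. We compute it after a uniformly random relabeling, so that ties are broken symmetrically.

Split the nodes into $\mathcal D_0=\{1,\dots,\lfloor N/2\rfloor\}$ and its complement $\mathcal D_1$. The \emph{anchors} are $\mathcal A=\{i\in\mathcal D_0:X_i=x_1\}$. For distinct $i,j\in\mathcal D_1$, form an array on the $n=|\mathcal A|+2$ nodes of $\mathcal A\cup\{i,j\}$ as follows. Set $y_{\{i,j\}}=0$. For every other pair $\{i',j'\}$ with $i'>j'$, set $y_{\{i',j'\}}$ equal to $2a_{i'j'}$ or to $0$, according to an independent fair coin. Define $\widehat P_{ij}=\widehat P_{ji}$ as the entry of $\widehat R(y)$ at $\{i,j\}$. Only links into anchors are used. Hence $\widehat P_{ij}$ carries no information about the features in $\mathcal D_1$.

\begin{proposition}[Dimension-Free Link Prediction]\label{link}
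Assume (C1) and condition on the features in $\mathcal D_0$, with $n\ge3$. There is an absolute constant $C$ such that, for every $F$ and all distinct $i,j\in\mathcal D_1$,
\[
E|\widehat P_{ij}-P_{ij}|^4\le C(\log n)^2/n,\qquad E|\widehat P_{ij}-P_{ij}|^5\le C(\log n)/n.
\]
\end{proposition}

The proof is in Appendix S2.1. The fifth powers of the errors therefore sum to $O_p(N\log N)$. Dividing by the number of edges gives exactly the order in Theorem \ref{lower}(1). So we seek an estimating equation whose bias is of fifth order in the prediction error.

\subsection{A Conic-Based Estimator}

Fix a category $l\ge2$ and put $r=w_\beta(x_l)/w_\beta(x_1)$. As $\beta$ ranges over $\mathcal B$, $r$ ranges over a compact interval $\mathcal R\subset(0,\infty)\setminus\{1\}$. A link has probability $P_{ij}$ if its receiver is in category $1$, and $P_{ij}^r$ if its receiver is in category $l$. A pair of nodes has two links and random categories. It therefore yields unbiased estimates of all quadratic polynomials in $(P_{ij},P_{ij}^r)$. This suggests replacing the power curve by its osculating conic.

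For $b\in\mathcal R$, write $z=v-bu$ and define
\begin{align*}
Q_b(u,v)&=z-\frac{b(b-1)}2u^2-\frac{b-2}3uz+\frac{(b-2)(b+1)}{18b(b-1)}z^2\\
&=v-bu+c_{20}u^2+c_{11}uv+c_{02}v^2,
\end{align*}
where $c_{20},c_{11},c_{02}$ are smooth functions of $b$. Substituting $z=\binom b2u^2+\binom b3u^3+\binom b4u^4+O(|u|^5)$ shows that
\begin{equation}\label{conic}
Q_b\{u,(1+u)^b-1\}=O(|u|^5).
\end{equation}

Choose $\kappa>0$ so that $\exp\{-w_\beta(x_1)t\}\in[2\kappa,1-2\kappa]$ for all $\beta\in\mathcal B$ and $t\in[1/2,2]$. Let $\mathcal W$ be the set of ordered pairs of distinct nodes in $\mathcal D_1$ with $\widehat P_{ij}\in[\kappa,1-\kappa]$. Let $I_i^l$ be the indicator of $X_i=x_l$, divided by the relative frequency of $x_l$ in $\mathcal D_0$, and define $I_i^1$ likewise. For $(i,j)\in\mathcal W$, put $u_{ij}=a_{ij}/\widehat P_{ij}-1$, $v_{ij}=a_{ij}/\widehat P_{ij}^{\,b}-1$, and
\[
h_{ij}(b)=I_i^1I_j^l\big(v_{ij}-bu_{ji}+c_{11}u_{ji}v_{ij}\big)+c_{20}I_i^1I_j^1u_{ij}u_{ji}+c_{02}I_i^lI_j^lv_{ij}v_{ji}.
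\]
The pilot and final estimating functions are
\[
V(b)=\sum_{(i,j)\in\mathcal W}\big(I_j^la_{ij}-\widehat P_{ij}^{\,b}\big),\qquad U(b)=\sum_{(i,j)\in\mathcal W}h_{ij}(b).
\]
Let $\widetilde r$ minimize $|V|$ over $\mathcal R$. Let $\widehat r_l$ minimize $|U|$ over $\{b\in\mathcal R:|b-\widetilde r|\le1/\log N\}$. Finally, let $\widehat\beta_{\rm co}$ minimize $\sum_{l=2}^K\{\log\widehat r_l+2(x_l-x_1)^\top\beta\}^2$ over $\R^p$. If a category is absent from $\mathcal D_0$, define the estimator arbitrarily.

\begin{theorem}[Minimax Rate for Categorical Features]\label{categorical}
Assume (C1)--(C3) with $0<\delta\le1$. Then $\|\widehat\beta_{\rm co}-\beta\|=O_p(N^{-\delta}\log N)$, and the minimax error has order $N^{-\delta}\log N$.
\end{theorem}

Appendix S2.2 proves Theorem \ref{categorical}. The estimator needs no knowledge of $d$, $F$, $\delta$ or the category probabilities. However, the families $\mathcal S_\eta$ are indexed by exponentially many matrices, so this is not a polynomial-time procedure.

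\subsection{A Level-Set-Based Estimator}

Now assume (C4), and put $\sigma_b(x,y)=w_b(x)+w_b(y)$ for $b\in\mathcal B$. By \eqref{dyad}, the probability of a mutual link is constant on the level sets of $\sigma_\beta$. We estimate $\beta$ from contrasts along these sets.

Fix a smooth, compactly supported, nonzero function $\varphi\ge0$ on $\R^p$. Let $\Pi_b=I_p-bb^\top/\|b\|^2$, with columns $\Pi_{b,1},\dots,\Pi_{b,p}$. Define vector fields on $\R^p\times\R^p$ by
\[
\Xi_0=\varphi(x)\varphi(y)\,b^\top(x-y)\Big(\frac b{w_b(x)},-\frac b{w_b(y)}\Big),\qquad \Xi_l=\varphi(x)\varphi(y)(\Pi_{b,l},\Pi_{b,l})
\]
for $1\le l\le p$. Let $\Phi_b(x,y)\in\R^{p+1}$ collect their divergences. It is symmetric in $(x,y)$. Each field is orthogonal to $\nabla\sigma_b$, so $\iint\Phi_b\,g(\sigma_b)\,dx\,dy=0$ for every smooth $g$.

We also use single links, to cancel the variation in local density from node to node. Let $\Gamma_b(x,\cdot)$ be the density of the image of $\Phi_b(x,y)\,dy$ under $y\mapsto\sigma_b(x,y)$. Let $\vartheta$ be a smooth, radial, compactly supported function with integral one over hyperplanes through the origin. For $p=1$, this means $\vartheta(0)=1$. Put
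\[
\Psi_b(x,y)=2\|b\|\,w_b(y)\,\Gamma_b\{x,w_b(y)\}\,\vartheta(\Pi_by).
\]
The preceding orthogonality gives $\int\Gamma_b(x,s)\,dx=0$. Together with a change of variable in the direction of $b$, this yields
\begin{equation}\label{balance}
\int\Psi_b(x,y)\,dx=0,\qquad \int\Psi_b(x,y)g\{w_b(y)\}\,dy=\int\Phi_b(x,y)g\{\sigma_b(x,y)\}\,dy.
\end{equation}
Since $\nabla_y\sigma_b\ne0$, both $\Phi_b$ and $\Psi_b$ are smooth in $(b,x,y)$. They are supported in $\mathcal Q\times\mathcal Q$ for a fixed cube $\mathcal Q$.

Divide $\mathcal Q$ into $\lceil N^{1/(2p)}\rceil^p$ equal cubic cells. Give the $X_i$ in each cell the weights $\lambda_i$ of least Euclidean norm that integrate all polynomials of degree below $2p$ exactly over that cell. Use zero weights outside $\mathcal Q$, and in cells where no such weights exist. Let $\widehat\beta_{\rm ls}$ minimize $\|G(b)\|$ over $\mathcal B$, where
\[
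G(b)=\sum_{i\ne j}\lambda_i\lambda_j\,a_{ij}\big\{a_{ji}\Phi_b(X_i,X_j)-2\Psi_b(X_i,X_j)\big\}.
\]

\begin{theorem}[Minimax Rate for Continuous Features]\label{continuous}
Assume (C1), (C2) and (C4) with $0\le\delta\le1$. Then $\|\widehat\beta_{\rm ls}-\beta\|=O_p(N^{-(1+\delta)/2})$, and the minimax error has order $N^{-(1+\delta)/2}$.
\end{theorem}

Appendix S3 proves Theorem \ref{continuous}. Its lower bound formalizes the edge-counting argument of \citet{source}. Its upper bound shows that, under (C4), their best rate can be reached without knowing the dimension or assuming that a latent density exists. By Theorem \ref{categorical}, categorical features lose a factor of order $N^{(1-\delta)/2}\log N$ relative to this rate when $\delta>0$.

\section{CONCLUDING REMARKS}

Three questions remain open. First, for $\delta>0$ our lower bound needs dimension of order $N^\delta/\log N$. We do not know the minimax error under a smaller, growing bound on the dimension. Second, we do not know whether the categorical rate can be attained in polynomial time. Third, our upper bounds use the independence of features and positions, and they exclude tied categories and $\beta=0$. The rates without these restrictions may differ.

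\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{APPENDIX: PROOF OF THEOREM 1}

\subsection{Matching All Small Subnetworks}

Fix $k\ge2$. Take distributions $\nu_1,\dots,\nu_m$ on the unit sphere of $\R^k$, a probability vector $\pi\in\R^m$, and an integer $q\ge2$. Write $\R^{kmq}$ as an orthogonal sum of $mq$ copies of $\R^k$, called \emph{groups}, with $q$ groups of each type $\tau=1,\dots,m$. Define a distribution $F^\pi$ by choosing each group of type $\tau$ with probability $\pi_\tau/q$, and then drawing from $\nu_\tau$ within it. Under $F^\pi$, we have $T_{ij}=1-Z_i^\top Z_j$, which equals $1$ across groups.

\begin{lemma}\label{match}
Let $\beta_0$ be non-resonant. There are $m$, $u_0>0$ and finitely supported $\nu_1,\dots,\nu_m$, none depending on $q$, with the following property. For $\|\beta-\beta_0\|\le u_0/q$, one can choose $\pi(\beta)$ so that the law of a $k$-node network given its features, under $(\beta,F^{\pi(\beta)})$, does not depend on $\beta$.
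\end{lemma}

\begin{proof}
A \emph{label} is a multiset of one or two categories. Its weight is the corresponding number in \eqref{sidon}. A \emph{motif} $H$ is a connected simple graph with $v(H)\le k$ vertices and labeled edges, taken up to isomorphism. The single vertex counts as a motif. Let $m$ be the number of motifs, and let $\omega_e(\beta)$ be the weight of the label on edge $e$. Define
\[
t_\beta(H,\nu)=E\prod_{e=\{i,j\}\in H}\Big\{\ee^{-\omega_e(\beta)(1-\xi_i^\top\xi_j)}-\ee^{-\omega_e(\beta)}\Big\},\qquad \xi_i\ \text{i.i.d.\ from }\nu.
\]

\emph{Step 1: choice of the types.} Suppose that $\sum_Hc_Ht_{\beta_0}(H,\nu)=0$ for every finitely supported $\nu$. Pad each motif with isolated vertices to size $k$, and average its integrand over permutations of the vertices. The sum becomes $\int g\,d\nu^{\otimes k}$ for a symmetric function $g$. By homogeneity, it vanishes for $\nu=\sum_{i=1}^ks_i\delta_{\xi_i}$ with any $s_i\ge0$. The coefficient of $s_1\cdots s_k$ is $k!\,g(\xi_1,\dots,\xi_k)$, so $g\equiv0$.

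The vector of inner products $(\xi_i^\top\xi_j)_{i<j}$ covers a neighborhood of zero. By non-resonance, the constant $1$ and the functions $t\mapsto\ee^{-\omega(1-t)}-\ee^{-\omega}$, one for each label, are linearly independent on every interval. Their tensor products over the $\binom k2$ pairs are therefore linearly independent. Different motifs contribute disjoint sets of these products to $g$. Hence all $c_H=0$. We can thus choose $\nu_1,\dots,\nu_m$ so that the matrix $\{t_{\beta_0}(H,\nu_\tau)\}_{H,\tau}$ is invertible.

\emph{Step 2: choice of the masses.} Put $\beta=\beta_0+u/q$ with $\|u\|\le1$. Under $F^\pi$, let
\[
M_H(\pi,u)=q^{v(H)-1}E\prod_{e\in H}\big\{\ee^{-\omega_e(\beta)T_e}-\ee^{-\omega_e(\beta_0)}\big\}.
\]
Each factor is the sum of two terms. The first is $\ee^{-\omega_e(\beta)T_e}-\ee^{-\omega_e(\beta)}$, which vanishes across groups. The second is $d_e=\ee^{-\omega_e(\beta)}-\ee^{-\omega_e(\beta_0)}=O(\|u\|/q)$. Expanding gives
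\begin{equation}\label{moments}
M_H(\pi,u)=\sum_{H'}q^{c(H')-1}\prod_{e\in H\setminus H'}d_e\ \prod_{H''}\ \sum_{\tau=1}^m\pi_\tau^{v(H'')}t_\beta(H'',\nu_\tau).
\end{equation}
Here $H'$ runs over spanning subgraphs of $H$, and $H''$ runs over the $c(H')$ components of $H'$, including isolated vertices. We use \eqref{moments} to define $M=(M_H)$ for all $\pi\in\R^m$. Its single-vertex coordinate is $\sum_\tau\pi_\tau$.

Since $H$ is connected, each $H'\ne H$ omits at least $\max\{1,c(H')-1\}$ edges. Consequently
\[
\|M(\pi,u)-M^0(\pi)\|\le C\|u\|,\qquad M^0_H(\pi)=\sum_\tau\pi_\tau^{v(H)}t_{\beta_0}(H,\nu_\tau),
\]
uniformly in $q$ and in bounded $\pi$. At $\pi^0=(1/m,\dots,1/m)$, the Jacobian of $M^0$ has entries $v(H)m^{1-v(H)}t_{\beta_0}(H,\nu_\tau)$. It is invertible by Step 1, so $M^0$ has a local inverse. Fix a small closed ball of positive vectors around $\pi^0$. If $\|u\|\le u_0$ and $u_0$ is small, the continuous map
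\[
\pi\mapsto(M^0)^{-1}\{M^0(\pi^0)+M^0(\pi)-M(\pi,u)\}
\]
sends this ball into itself. Brouwer's theorem gives $\pi(\beta)$ with $M\{\pi(\beta),u\}=M^0(\pi^0)$. The single-vertex coordinate shows that $\pi(\beta)$ is a probability vector.

\emph{Step 3: equality of laws.} Given the features of $k$ nodes, the probability that a specified set of directed links is present is $E\prod_e\ee^{-\omega_e(\beta)T_e}$. Here the label of $e$ lists the categories of the receivers of the specified links on that pair. Add and subtract $\ee^{-\omega_e(\beta_0)}$ in each factor, and expand. Each resulting expectation factors over connected components, so it is determined by $M$. These probabilities determine the law by inclusion--exclusion.
\end{proof}

\subsection{From Small Subnetworks to a Whole Cluster}

Call a random directed network on $n$ nodes a \emph{$(q,C_1)$-model} if it has the following form. The nodes have i.i.d.\ marks $\zeta_i$ in a finite set. This set is partitioned into groups, each of probability at most $1/q$. Given the marks, the dyads $(a_{ij},a_{ji})$ are independent, and the law of dyad $e=\{i,j\}$ depends only on $e,\zeta_i,\zeta_j$. This law has density $1+Y_e$ with respect to the unconditional law $B_e$ of the dyad, and
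\begin{equation}\label{Y}
|Y_e|\le C_1(I_e+1/q),
\end{equation}
where $I_e$ indicates that $i$ and $j$ share a group.

\begin{lemma}\label{tv}
For $k\ge2$ and $C_1\ge1$, there is $c_0>0$ such that the following holds for all large $n$, with $q=\lceil n/(c_0\log n)\rceil$. If two $(q,C_1)$-models induce the same law on every set of $k$ nodes, their total variation distance is at most $3n^{-k/20}$.
\end{lemma}

\begin{proof}
Fix one model. Norms and inner products refer to $B=\bigotimes_eB_e$, while $E$ and $P$ refer to the marks. For a set $H$ of pairs, let $|H|$ be its size and $v(H)$ the number of nodes it touches. Let $\rk(H)$ be the size of a spanning forest of $H$. The density of the network is
\[
\Lambda=E\prod_e(1+Y_e)=\sum_H\Lambda_H,\qquad \Lambda_H=E\prod_{e\in H}Y_e.
\]
Each $Y_e$ integrates to zero under $B_e$. Hence the $\Lambda_H$ are orthogonal, and $\Lambda_H$ is determined by the joint law of the dyads in $H$. Both models therefore have the same $B$ and the same $\Lambda_{\le k}=\sum_{v(H)\le k}\Lambda_H$. It suffices to prove
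\begin{equation}\label{goal}
\|\Lambda-\Lambda_{\le k}\|_1\le3n^{-k/20}.
\end{equation}

Set $C_2=4C_1^2$, $D=3C_2^2$ and $\varepsilon=1/(20\sqrt D)$. Put
\[
s=\lfloor\varepsilon\log n\rfloor,\qquad J=\lfloor\varepsilon^2\log^2n\rfloor,\qquad \mu=n/q\le c_0\log n.
\]
We take $c_0$ small in terms of $k$ and $C_1$, and then take $n$ large. In particular, $q\ge n^{0.99}$.

Let primes denote an independent copy of the marks. Put $R_e=\langle Y_e,Y'_e\rangle$ and $R_H=\prod_{e\in H}R_e$. Then $ER_H=\|\Lambda_H\|_2^2$ and $1+R_e=\langle1+Y_e,1+Y'_e\rangle\ge0$. Moreover,
\begin{equation}\label{R}
|R_e|\le C_1^2(I_e+1/q)(I'_e+1/q)\le C_2,\qquad E|R_H|\le C_2^{|H|}q^{-2\rk(H)}.
\end{equation}
For the last bound, expand $\prod_{e\in H}(I_e+1/q)$ over subsets $H'\subset H$. Then use $E\prod_{e\in H'}I_e\le q^{-\rk(H')}$ and $\rk(H)\le\rk(H')+|H\setminus H'|$. Define
\[
\Theta=\prod_e(1+R_e),\qquad \Theta_J=\sum_{|H|\le J}R_H.
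\]

\emph{Step 1: two moments of $\Theta_J$.} Let $\Sigma_v$ be the sum of $D^{|H|}q^{-2(v-1)}$ over connected $H$ with $v(H)=v$ and $|H|\le2J$. There are at most $v^{2j}/j!$ graphs with $j$ edges on $v$ given vertices. Also, $1/j!\le(4J)^j/(2j)!$ for $j\le2J$. Thus
\[
\Sigma_v\le n^vq^{-2(v-1)}\exp(2v\sqrt{DJ})\le n^{1.1v-1.98(v-1)}\le n^{-v/5}\qquad(v\ge3),
\]
while $\Sigma_2\le D\mu^2$. Since $EY_e=0$, we have $\Lambda_H=0$ whenever some component of $H$ is a single pair. Decomposing the other $H$ into components gives
\begin{equation}\label{first}
E\Theta_J\le\|\Lambda_{\le k}\|_2^2+n^{-k/10}\exp\Big(\sum_{v\ge3}n^{v/10}\Sigma_v\Big)\le\|\Lambda_{\le k}\|_2^2+2n^{-k/10}.
\end{equation}
Next, each $H$ equals $H_1\cup H_2$ for $3^{|H|}$ pairs $(H_1,H_2)$, and then $|R_{H_1}R_{H_2}|\le C_2^{|H|}|R_H|$. Therefore
\begin{equation}\label{second}
E\Theta_J^2\le\sum_{|H|\le2J}D^{|H|}q^{-2\rk(H)}\le\exp\Big(\sum_{v\ge2}\Sigma_v\Big)\le\exp(D\mu^2+1).
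\end{equation}

\emph{Step 2: two truncations.} For an integer $t\ge1$,
\begin{equation}\label{size}
P(\text{some group has more than $t$ nodes})\le\binom n{t+1}q^{-t}\le n(\ee\mu/t)^t.
\end{equation}
Let $\mathcal G$ be the event that all groups have at most $s$ nodes. For small $c_0$, \eqref{size} gives $P(\mathcal G^c)\le n^{-2k}$.

To make use of \eqref{second}, we need an event that fails far less often. Put $W=\sum_eI_e$ and $W'=\sum_eI'_e$. Let $\mathcal E$ be the event that $W,W'\le ns$ and that no $s+1$ nodes share a group in both copies of the marks. Then $\mathcal G\cap\mathcal G'\subset\mathcal E$. The last requirement in $\mathcal E$ fails with probability at most $n^{s+1}q^{-2s}\le n^{1-0.98s}$.

To bound $W$, write $W=\sum_iW_i$, where $W_i$ counts the nodes $j<i$ in the group of $i$. Given the earlier marks, $W_i$ has mean at most $\mu$. Since $\ee^x\le1+2x$ on $[0,1]$,
\[
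E\exp\Big\{n^{-1/2}\sum_i\min(W_i,\sqrt n)\Big\}\le\exp(2\mu\sqrt n).
\]
As $s\ge2\mu+1$, Markov's inequality and \eqref{size} with $t=\lfloor\sqrt n\rfloor$ give $P(W>ns)\le2\exp(-\sqrt n)$. Altogether,
\begin{equation}\label{bad}
P(\mathcal E^c)\le\exp(-\tfrac12\varepsilon\log^2n).
\end{equation}

\emph{Step 3: terms with more than $J$ pairs.} Let $S=\sum_e|R_e|$. Then
\[
|\Theta-\Theta_J|\le\sum_{j>J}S^j/j!\le2^{-J}\ee^{2S}.
\]
Index the ordered pairs of groups by $g$, and let $n_g$ count the nodes whose two marks fall in $g$. These counts are multinomial, with probabilities $p_g\le q^{-2}$. Put $\theta=2C_1^2$. On $\mathcal E$, \eqref{R} gives
\[
2S\le\theta\sum_g\binom{\min(n_g,s)}2+\theta(2\mu s+\mu^2).
\]
Multinomial counts are negatively associated \citep{joag}. Hence $E\prod_g\phi(n_g)\le\prod_gE\phi(n_g)$ for every nonnegative nondecreasing $\phi$. Using $P(n_g\ge j)\le(np_g)^j$, we obtain
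\[
E\exp\Big\{\theta\binom{\min(n_g,s)}2\Big\}\le1+\sum_{j=2}^s(np_g)^j\ee^{\theta j(j-1)/2}\le1+2\ee^\theta n^2p_g^2.
\]
The last step holds because successive terms have ratio at most $nq^{-2}\ee^{\theta s}\le1/2$, since $\theta\varepsilon<1/2$. As $\sum_gp_g^2\le q^{-2}$, it follows that
\begin{equation}\label{tail}
E\big(1_{\mathcal E}|\Theta-\Theta_J|\big)\le2^{-J}\exp\{2\ee^\theta\mu^2+\theta(2\mu s+\mu^2)\}\le\exp(-c\log^2n)
\end{equation}
for small $c_0$.

\emph{Step 4: conclusion.} Let $\Lambda^*=E\{1_{\mathcal G}\prod_e(1+Y_e)\}$, so that $\|\Lambda-\Lambda^*\|_1=P(\mathcal G^c)\le n^{-2k}$. Since $\Theta\ge0$,
\[
\|\Lambda^*\|_2^2=E(1_{\mathcal G\cap\mathcal G'}\Theta)\le E(1_{\mathcal E}\Theta)\le E\Theta_J+\{P(\mathcal E^c)E\Theta_J^2\}^{1/2}+E(1_{\mathcal E}|\Theta-\Theta_J|).
\]
By \eqref{first}, \eqref{second}, \eqref{bad} and \eqref{tail}, this is at most $\|\Lambda_{\le k}\|_2^2+3n^{-k/10}$ for small $c_0$. Also, $\|\Lambda_{\le k}\|_\infty\le Cn^k$ and $\langle\Lambda,\Lambda_{\le k}\rangle=\|\Lambda_{\le k}\|_2^2$. Hence
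\[
\|\Lambda^*-\Lambda_{\le k}\|_2^2=\|\Lambda^*\|_2^2-\|\Lambda_{\le k}\|_2^2+2\langle\Lambda-\Lambda^*,\Lambda_{\le k}\rangle\le4n^{-k/10}.
\]
The triangle inequality now gives \eqref{goal}.
\end{proof}

\subsection{Assembling the Clusters}

Let $\delta'=\delta$ in case (1) and $\delta'=\epsilon$ in case (2). Put $k=\lceil40/\delta'\rceil$, $n=\lceil2N^{\delta'}\rceil$ and $N_0=\lceil N^{1-\delta}\rceil$. Apply Lemma \ref{match} with this $k$.

Consider $n$ nodes with arbitrary fixed categories, under $(\beta,F^{\pi(\beta)})$. Across groups, each dyad has one fixed law, whose four probabilities are bounded away from zero. Its unconditional law gives this law weight at least $1-1/q$. Hence \eqref{Y} holds, with $C_1$ depending only on $\beta_0$ and the support of $X_i$. Take $c_0$ and $q$ from Lemma \ref{tv}.

Let $F_\beta$ be the product of the uniform distribution on $\{N,2N,\dots,N_0N\}$ and $F^{\pi(\beta)}$. The first coordinate defines the cluster of a node. For $t\ge1$,
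\[
P(T_{12}=1)\ge(1-1/q)/N_0,\qquad P(T_{12}\le t)\le(1+2\sqrt{2t}/N)/N_0.
\]
Thus $F_\beta\in\mathcal F_N$ for large $N$. The dimension $1+kmq$ and the radius $u_0/q$ satisfy the stated bounds in both cases.

Reveal the cluster assignments. Their joint law with the features does not depend on $\beta$. Some cluster has more than $n$ nodes with probability at most $N_0\ee^{-n/6}$. Some link joins two clusters with probability at most $N^2\exp(-cN^2)$. Given the assignments and features, the networks within clusters are independent. A cluster with at most $n$ nodes is a marginal of an $n$-node model. Lemmas \ref{match} and \ref{tv} therefore bound its contribution to the total variation distance by $3n^{-k/20}\le3N^{-2}$. Summing over at most $N$ clusters proves Theorem \ref{lower}.

For Remark 1, convolve $F_\beta$ with a centered Gaussian of small variance. For fixed $N$, the law of the data converges in total variation as this variance tends to zero. The first part of (C2) persists because $1$ is interior to $[1/2,2]$. The displayed bound on $P(T_{12}\le t)$ still holds, by conditioning on the added noise. \qed

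\section{APPENDIX: PROOFS FOR THE CONIC-BASED ESTIMATOR}

\subsection{Proof of Proposition 1}

We first check that $\mathcal N_\eta$ approximates every correlation matrix $R$ entrywise within $\eta$. If $g\sim N(0,R)$, then $R_{ij}=\sin\{\frac\pi2E(\operatorname{sgn}g_i\operatorname{sgn}g_j)\}$. Replace the expectation by an average over $k_\eta$ independent copies. By Hoeffding's inequality, some entry changes by more than $\eta$ with probability at most $n^2\exp(-2k_\eta\eta^2/\pi^2)<1$.

Now let $P$ be a correlation matrix, and let $y_e\in[0,2]$ be independent with means $P_e$. Since $|\mathcal S_\eta|\le4^{nk_\eta}$, Hoeffding's inequality gives
\[
\Pr(\|y-P\|_*>t)\le2\sum_\eta\exp\{\eta^{-2}(Cn\log n-t^2/2)\}.
\]
Hence $E\|y-P\|_*^2\le Cn\log n$. By definition, $\widehat R=\widehat R(y)$ satisfies $\|\widehat R-P\|_*\le2\|y-P\|_*$.

Let $R,R'\in\mathcal N_\eta$ approximate $\widehat R$ and $P$, and let $S=\{e:R_e-R'_e>3\eta\}$. This set contains every $e$ with $\widehat R_e-P_e>5\eta$, and $\widehat R_e-P_e>\eta$ throughout it. Thus $\eta^2|S|^{1/2}\le2\|y-P\|_*$. Treating the opposite sign in the same way gives
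\[
\#\{e:|\widehat R_e-P_e|>5\eta\}\le8\eta^{-4}\|y-P\|_*^2.
\]
Sort the errors into the intervals $(5\eta,10\eta]$. Those left over are at most $10/n$. Summing over the $O(\log n)$ dyadic values of $\eta$ yields
\begin{equation}\label{total}
E\sum_e|\widehat R_e-P_e|^4\le Cn\log^2n,\qquad E\sum_e|\widehat R_e-P_e|^5\le Cn\log n.
\end{equation}

Finally, consider the array that defines $\widehat P_{ij}$. Replace its entry at $\{i,j\}$ by a fictitious one, generated like the others from a fair coin and a Bernoulli$(P_{ij})$ variable. Given the positions, \eqref{total} applies to this completed array. The positions are i.i.d.\ and ties are broken symmetrically, so every pair has the same expected loss. With probability $1/2$, independently of everything else, the new coin makes the completed array equal to the actual one. The expected loss of $\widehat P_{ij}$ is therefore at most $2/\binom n2$ times the corresponding bound in \eqref{total}. \qed

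\subsection{Proof of Theorem 2}

The interior of $\mathcal B$ contains a non-resonant point, so the lower bound follows from Theorem \ref{lower}. For the upper bound, condition on the features in $\mathcal D_0$. Outside an event of arbitrarily small probability, their relative frequencies are within $CN^{-1/2}$ of the category probabilities. We assume this below.

Put $\Delta_{ij}=|\widehat P_{ij}-P_{ij}|$. Summing Proposition \ref{link} over pairs in $\mathcal D_1$ gives
\begin{equation}\label{errors}
\sum\Delta_{ij}^5=O_p(N\log N),\qquad \sum\Delta_{ij}^4=O_p(N\log^2N).
\end{equation}
By Cauchy--Schwarz, also $\sum\Delta_{ij}^2=O_p(N^{3/2}\log N)$.

The number of pairs in $\mathcal D_1$ with $T_{ij}\in[1/2,2]$ has mean at least $cN^{1+\delta}$. Its variance is at most $CN$ times its mean. Each such pair either belongs to $\mathcal W$ or has $\Delta_{ij}>\kappa$. By \eqref{errors}, $|\mathcal W|\ge cN^{1+\delta}$ with probability tending to one. H\"older's inequality then gives
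\begin{equation}\label{meanerror}
\sum_{\mathcal W}\Delta_{ij}=|\mathcal W|\,O_p(N^{-\delta/6}).
\end{equation}

Let $\mathcal H$ be the $\sigma$-field generated by all positions, the features in $\mathcal D_0$, the links into anchors, and the auxiliary randomization. Given $\mathcal H$, the features in $\mathcal D_1$ are still i.i.d.\ with their original law, and the links within $\mathcal D_1$ still follow \eqref{model}. Let $g_{ij}$ be uniformly bounded functions of $(X_i,X_j,a_{ij},a_{ji})$, chosen $\mathcal H$-measurably. Suppose that $|E(g_{ij}\mid\mathcal H,\X)|\le\bar g_{ij}$, with $\bar g_{ij}$ also $\mathcal H$-measurable. Then
\begin{equation}\label{variance}
\var\Big(\sum_{\mathcal W}g_{ij}\,\Big|\,\mathcal H\Big)\le C|\mathcal W|+CN\sum_{\mathcal W}\bar g_{ij}^2.
\end{equation}
The first term comes from the conditional independence of dyads. The second comes from the Efron--Stein inequality for the features, followed by Cauchy--Schwarz.

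\emph{The pilot.} On $\mathcal W$, we have $|P_{ij}^r-\widehat P_{ij}^{\,r}|\le C\Delta_{ij}$. Also, $E(I_j^l\mid\mathcal H)=1+O(N^{-1/2})$. Hence \eqref{meanerror} and \eqref{variance}, with $\bar g_{ij}=C$, give $V(r)=|\mathcal W|\,O_p(N^{-\delta/6})$. Since $V'(b)\ge c|\mathcal W|$ on $\mathcal R$, we get $\widetilde r-r=O_p(N^{-\delta/6})$. Thus $r$ belongs to the final search interval with probability tending to one.

\emph{The value of $U$ at $r$.} Put $\bar u=P_{ij}/\widehat P_{ij}-1$ and $\bar v=P_{ij}^r/\widehat P_{ij}^{\,b}-1$. Then
\begin{equation}\label{hmean}
E\{h_{ij}(b)\mid\mathcal H,\X\}=I_i^1I_j^l(\bar v-b\bar u+c_{11}\bar u\bar v)+c_{20}I_i^1I_j^1\bar u^2+c_{02}I_i^lI_j^l\bar v^2.
\end{equation}
At $b=r$, we have $\bar v=(1+\bar u)^r-1$, with $\bar u\in[-1,1/\kappa]$. So each of the three terms is $O(\Delta_{ij}^2)$. Moreover, \eqref{conic} holds uniformly on this range of $\bar u$. Each product of indicators has conditional mean $1+O(N^{-1/2})$. Therefore
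\[
E\{U(r)\mid\mathcal H\}=\sum_{\mathcal W}O(\Delta_{ij}^5+N^{-1/2}\Delta_{ij}^2)=O_p(N\log N).
\]
By \eqref{variance}, the conditional variance is at most $CN^2+CN\sum\Delta_{ij}^4=O_p(N^2\log^2N)$. Hence $U(r)=O_p(N\log N)$.

\emph{The slope of $U$.} Note that $Q_b(0,0)=0$, $\partial_vQ_b(0,0)=1$ and $\partial_b\bar v=-(1+\bar v)\log\widehat P_{ij}$. Differentiating \eqref{hmean} thus gives
\[
E\{h'_{ij}(r)\mid\mathcal H\}=-\log\widehat P_{ij}+O(\Delta_{ij}+N^{-1/2}).
\]
By \eqref{meanerror} and \eqref{variance}, $U'(r)\ge\{\kappa-o_p(1)\}|\mathcal W|$. Also, $|U''|\le C|\mathcal W|$ on $\mathcal R$. With probability tending to one, $U'(b)\ge\kappa|\mathcal W|/2$ for all $b\in\mathcal R$ within $2/\log N$ of $r$. Since $|U(\widehat r_l)|\le|U(r)|$,
\[
|\widehat r_l-r|\le\frac{4|U(r)|}{\kappa|\mathcal W|}=O_p(N^{-\delta}\log N).
\]
Finally, $\log r=-2(x_l-x_1)^\top\beta$, and the vectors $x_l-x_1$ span $\R^p$. \qed

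\section{APPENDIX: PROOF OF THEOREM 3}

\emph{Step 1: the weights.} Each cell has volume of order $N^{-1/2}$. Let $\mathbf m(x)$ list the monomials of degree below $2p$, in coordinates that map the cell to the unit cube. By (C4), the feature distribution is a mixture that gives positive weight to the uniform distribution on $\mathcal Q$. Apply Bernstein's inequality entrywise to the points from that component. With probability tending to one, in every cell the matrix $\mathbf M=\sum_{X_i\in\text{cell}}\mathbf m(X_i)\mathbf m(X_i)^\top$ has smallest eigenvalue at least $c\sqrt N$. The weights are then $\lambda_i=\mathbf m(X_i)^\top\mathbf M^{-1}\int_{\text{cell}}\mathbf m$. This formula and Taylor expansion in each cell give
\begin{equation}\label{quad}
|\lambda_i|\le C/N,\qquad \Big|\sum_i\lambda_ig(X_i)-\int_{\mathcal Q}g\Big|\le CN^{-1}\|g\|_{C^{2p}(\mathcal Q)}
\end{equation}
for all smooth $g$. In Steps 2 and 3, we condition on features satisfying \eqref{quad}.

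\emph{Step 2: mean and variance.} Write $G(b)=2\sum_{i<j}\lambda_i\lambda_jg_{ij}(b)$, where
\[
g_{ij}(b)=a_{ij}a_{ji}\Phi_b(X_i,X_j)-a_{ij}\Psi_b(X_i,X_j)-a_{ji}\Psi_b(X_j,X_i).
\]
Given the positions, $g_{ij}(b)$ has mean $H_b(X_i,X_j,T_{ij})$, where
\[
H_b(x,y,t)=\Phi_b(x,y)\ee^{-t\sigma_\beta(x,y)}-\Psi_b(x,y)\ee^{-tw_\beta(y)}-\Psi_b(y,x)\ee^{-tw_\beta(x)}.
\]
This function and its derivatives of any fixed order in $(b,x,y)$ are $O(\ee^{-ct})$. By \eqref{balance}, \eqref{quad} and $L(c)\le C\rho$,
\begin{equation}\label{Gmean}
EG(b)=\overline G(b)+O(\rho/N),\qquad \overline G(b)=\iint\Phi_b\,L(\sigma_\beta)\,dx\,dy.
\end{equation}
The omitted terms $i=j$ are absorbed in the remainder. The same approximation holds for derivatives in $b$, and $\overline G(\beta)=0$.

Apply the Hoeffding decomposition in the positions. After removing from each $g_{ij}$ its mean and its two single-node projections, the remainders are uncorrelated. Each has second moment $O(\rho)$, so together they contribute variance $O(\rho/N^2)$ to $G(b)$. The projection of $G(b)$ on node $i$ is the centered version of
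\begin{equation}\label{projection}
2\lambda_i\int\sum_{j\ne i}\lambda_jH_b\big(X_i,X_j,\|Z_i-z\|^2/2\big)\,F(dz).
\end{equation}
Put $\psi(z')=\int\exp(-c\|z'-z\|^2/2)F(dz)$, so that $E\psi(Z_i)=L(c)$. The Gaussian kernel is positive semidefinite with unit diagonal. Cauchy--Schwarz therefore gives $\psi\le L(c)^{1/2}$, and hence $E\psi(Z_i)^2\le C\rho^{3/2}$.

In general, \eqref{projection} is $O\{\psi(Z_i)/N\}$. Thus each coordinate of $G(b)$, and of its derivatives up to order $p+1$, has variance $O(\rho/N^2+\rho^{3/2}/N)=o(\rho^2)$. Combining this with \eqref{Gmean} and the Sobolev inequality on $\mathcal B$, we obtain
\begin{equation}\label{gradient}
\sup_{b\in\mathcal B}\|\nabla G(b)-\nabla\overline G(b)\|=o_p(\rho).
\end{equation}
At $b=\beta$, \eqref{balance} gives $\int H_\beta(x,y,t)\,dy=0$ for all $x$ and $t$. By \eqref{quad}, expression \eqref{projection} is then $O\{\psi(Z_i)/N^2\}$. It follows that
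\begin{equation}\label{score}
G(\beta)=O_p(\rho^{1/2}/N).
\end{equation}

\emph{Step 3: identification.} Let $d\nu=-L'(\sigma_\beta)\varphi(x)\varphi(y)\,dx\,dy$. Its density lies between two positive multiples of $\rho\varphi(x)\varphi(y)$. Integration by parts gives
\begin{align*}
(\overline G_1,\dots,\overline G_p)^\top&=-2\Pi_b\beta\int\sigma_\beta\,d\nu,\\
\overline G_0&=-2b^\top\beta\int b^\top(x-y)\{w_{\beta-b}(x)-w_{\beta-b}(y)\}\,d\nu.
\end{align*}
The first line has norm at least $c\rho\|\Pi_b\beta\|$. By the mean value theorem, the difference in braces is $-(\beta-b)^\top(x-y)$ times a factor between two positive constants. Writing $\beta-b=tb+\Pi_b\beta$, we obtain
\[
|\overline G_0|\ge\rho\,|b^\top\beta|\,(c|t|-C\|\Pi_b\beta\|).
\]
If $\|\Pi_b\beta\|\le\|\beta\|/2$, then $|b^\top\beta|$ is bounded away from zero, and the two bounds give $\|\overline G(b)\|\ge c\rho\|b-\beta\|$. Otherwise the first bound alone gives this, since $\mathcal B$ is compact and excludes zero.

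By \eqref{gradient}, with probability tending to one, $\|G(b)-G(\beta)\|\ge c\rho\|b-\beta\|$ for all $b\in\mathcal B$. The definition of $\widehat\beta_{\rm ls}$ and \eqref{score} now yield
\[
\|\widehat\beta_{\rm ls}-\beta\|\le C\|G(\beta)\|/\rho=O_p(N^{-(1+\delta)/2}).
\]

\emph{Step 4: the lower bound.} Fix $\beta,\beta'\in\mathcal B$. Let $F$ be uniform on $\lceil N^{1-\delta}\rceil$ clusters on the line, each consisting of two points at distance $\sqrt2$. Space the clusters so widely that, under both parameters, the probability of any link between clusters is at most $1/N$. With spacing at least $N$, we have $F\in\mathcal F_N$ for large $N$.

Reveal the positions. The Fisher information for $\log w$ in Bernoulli$(\ee^{-w})$ is $w^2/(\ee^w-1)\le1$. So each ordered pair with $T_{ij}=1$ contributes at most $C\{X_j^\top(\beta-\beta')\}^2$ to the conditional squared Hellinger distance. Pairs with $T_{ij}=0$ contribute nothing. The squared Hellinger distance between the two laws is therefore at most $CN^{1+\delta}\|\beta-\beta'\|^2+C/N$. Take $\|\beta-\beta'\|=cN^{-(1+\delta)/2}$ with $c$ small. The total variation distance then stays below $1/2$, which rules out uniform error $o_p(N^{-(1+\delta)/2})$. \qed

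\end{document}
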